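# ON THE EXACT RATE OF STRONG CONVERGENCE FOR A RECURSIVE DENSITY ESTIMATOR OF END SAMPLES, AND THE BEST RATE FOR ANY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst-case almost sure rate at a point, with its constant, of the recursive kernel density estimator for stationary extended negatively dependent samples. If the kernel has total variation $V$ and the bandwidths vary regularly with index $-\nu\in(-1/2,0)$, the stochastic error at $x$ is asymptotically at most
$$V\left(\frac{2F(x)(1-F(x))\log\log n}{(1+2\nu)\,nh_n^2}\right)^{1/2}.$$
The constant cannot be lowered when the kernel is continuous at the origin and the density is bounded, and bounded away from zero near $x$. For densities with a given bound on the $s$-th derivative and $0<F(x)<1$, we also find the best almost sure rate that any estimator can guarantee. It is $(\log\log n/n)^{s/(2s+2)}$, and its exact constant comes from the Landau–Kolmogorov inequality. Both results are applied to the hazard rate.

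*Mathematics subject classification:* 62G07, 62G20, 60F15.

*Keywords and phrases:* END sequence, recursive density estimator, law of the iterated logarithm, Landau–Kolmogorov inequality, hazard rate function.

## 1. Introduction

Random variables $X_1,X_2,\dots$ are called extended negatively dependent (END) if, for some constant $M\ge1$,
$$P(X_i>x_i,\ i\le n)\le M\prod_{i=1}^nP(X_i>x_i),\qquad P(X_i\le x_i,\ i\le n)\le M\prod_{i=1}^nP(X_i\le x_i)$$
for all $n$ and all real $x_1,\dots,x_n$. When $M=1$ they are negatively orthant dependent (NOD).

The notion is due to Liu ([1], 2009). For identically distributed END variables, Chen, Chen and Ng ([2], 2010) proved the strong law, and Zhang ([3], 2016) obtained an iterated logarithm bound.

Let the $X_j$ have a common density $f$, distribution function $F$ and hazard rate $r=f/(1-F)$. We study the estimator of Wolverton and Wagner ([4], 1969) and the corresponding hazard rate estimator,
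$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{h_j}K\Big(\frac{x-X_j}{h_j}\Big),\qquad r_n(x)=\frac{f_n(x)}{1-F_n(x)}.\tag{1.1}$$
Here $K$ is a kernel, the $h_j$ are bandwidths and $F_n$ is the empirical distribution function.

For independent data, $f_n(x)-Ef_n(x)$ has almost sure order $(\log\log n/(nh_n))^{1/2}$ under regularity conditions; see Wegman and Davies ([5], 1979) and Hall ([6], 1981). Li and Yang ([7], 2005) treated negatively associated samples. For stationary END samples, a twice differentiable density, a second-order kernel of bounded variation and $h_n=O(n^{-1/6})$, Li ([8], 2017, Theorem 2.1) proved
$$f_n(x)-f(x)=o\Big(\big[\log n\,(\log\log n)^l/(nh_n^2)\big]^{1/2}\Big)\quad\text{a.s., for every }l>0.\tag{1.2}$$
Li, Zhou and Liu ([9], 2018) studied the non-recursive estimator under wide orthant dependence. Ba, Feng, Shi and Lyu ([10], 2026) gave it the uniform rate $(\log n/(nh_n^2))^{1/2}+h_n^2$ under a related dependence condition. These results for dependent samples are upper bounds.

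In this paper we replace the logarithmic factor in (1.2) by $\log\log n$ and identify the best constant. We then determine the best rate and constant over all estimators. The upper bounds use familiar exponential inequalities, in the spirit of [3]. The main work is the construction of stationary NOD sequences that come arbitrarily close to these bounds.

The construction uses Gaussian interpolation, which Pitt [11] employed to prove association. The link between exact statistical constants and optimal recovery is due to Korostelev [12] and Donoho [13], and the duality in Lemma 3.7 belongs to Stechkin's problem [14]. Iterated logarithm lower bounds for arbitrary procedures go back to Farrell [15].

The point $x$ is fixed throughout, and
$$\sigma=\sqrt{F(x)(1-F(x))},\qquad \delta_n=\sqrt{\frac{2\log\log n}{n}},\qquad B_n=\sum_{j=1}^nh_j^{-2}.$$
We write $\operatorname{Lip}g$ for the Lipschitz constant of $g$, and $a^\pm=\max(\pm a,0)$. For an integer $s\ge1$ and $L>0$, $\Sigma(s,L)$ is the set of densities $f\in C^{s-1}(\mathbb R)$ with $\operatorname{Lip}f^{(s-1)}\le L$. The letter $C$ denotes constants that may change from line to line.

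## 2. Main results

We use the following conditions.

**ASSUMPTIONS.**

(A1) $K$ is integrable and right-continuous, $\int K=1$, and $K$ has finite total variation $V$.

(A2) $0<h_n\to0$.

(A3) $h_n>0$, and for some $\nu\in(0,1/2)$ we have $h_{\lfloor tn\rfloor}/h_n\to t^{-\nu}$ for all $t>0$.

(A4) $f\in\Sigma(s,L)$, $\beta_s:=\frac1{s!}\int|u|^s|K(u)|\,du<\infty$, and $\int u^jK(u)\,du=0$ for $1\le j<s$.

The first theorem requires neither stationarity nor smoothness.

**THEOREM 2.1.** *Let $\{X_n\}$ be END with common density $f$, and let (A1) and (A2) hold. Then*
$$\limsup_{n\to\infty}\frac{n|f_n(x)-Ef_n(x)|}{\sqrt{2B_n\log\log B_n}}\le\frac V2\quad a.s.\tag{2.1}$$
*If $\max_{j\le n}h_j^{-2}=o(B_n/\log\log B_n)$, then $V/2$ may be replaced by $V\sigma$. In particular, under (A3),*
$$\limsup_{n\to\infty}\frac{h_n}{\delta_n}|f_n(x)-Ef_n(x)|\le\frac{V\sigma}{\sqrt{1+2\nu}}\quad a.s.\tag{2.2}$$

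**THEOREM 2.2.** *Let (A1) and (A3) hold, with $K$ continuous at $0$. Let $f$ be a bounded density that is bounded away from zero near $x$. For every $\varepsilon>0$ there is a strictly stationary NOD sequence with marginal density $f$ such that*
$$\limsup_{n\to\infty}\frac{h_n}{\delta_n}|f_n(x)-Ef_n(x)|\ge(1-\varepsilon)\frac{V\sigma}{\sqrt{1+2\nu}}\quad a.s.\tag{2.3}$$

**COROLLARY 2.1.** *Let $\{X_n\}$ be END with common density $f$, and let (A1), (A2) and (A4) hold.*

*(i) Let $h_n=O(n^{-1/(2s+2)})$. Then $Ef_n(x)$ may be replaced by $f(x)$ in (2.2) and (2.3). If $h_n$ is nonincreasing and $nh_n\to\infty$, then even without (A3),*
$$\limsup_{n\to\infty}\frac{h_n}{\delta_n}|f_n(x)-f(x)|\le \frac V2\quad a.s.\tag{2.4}$$

*(ii) If $h_n=c\,\delta_n^{1/(s+1)}$ for $n\ge 3$, with $c>0$, then*
$$\limsup_{n\to\infty}\frac{|f_n(x)-f(x)|}{\delta_n^{s/(s+1)}}\le\frac{V\sigma}{c}\sqrt{\frac{s+1}{s+2}}+\frac{2s+2}{s+2}L\beta_sc^s\quad a.s.\tag{2.5}$$

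We next consider arbitrary estimators, that is, sequences of measurable functions $T_n=T_n(X_1,\dots,X_n)$. Put
$$C_s=\sup\{g'(0):\ g\in C^s(\mathbb R),\ |g|\le1,\ \operatorname{Lip}g^{(s)}\le1\}.$$
By Kolmogorov's theorem [16],
$$C_s=\mathcal K_s\,\mathcal K_{s+1}^{-s/(s+1)},\qquad\text{where }\ \mathcal K_q=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(q+1)}}{(2j+1)^{q+1}}.$$
Thus $C_1=\sqrt2$ and $C_2=(9/8)^{1/3}$.

**THEOREM 2.3.** *Fix an integer $s\ge1$ and $L>0$.*

*(i) There is an estimator $T_n$, depending only on $s$, $L$ and $x$, such that for every END sequence with common density $f\in\Sigma(s,L)$ and $0<F(x)<1$,*
$$\limsup_{n\to\infty}\frac{|T_n-f(x)|}{\delta_n^{s/(s+1)}}\le C_sL^{1/(s+1)}\sigma^{s/(s+1)}\quad a.s.$$

*(ii) For every estimator $T_n$, every $p\in(0,1)$ and every $\varepsilon>0$, there is a strictly stationary NOD sequence with density $f\in\Sigma(s,L)$ and $F(x)=p$ such that*
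$$\limsup_{n\to\infty}\frac{|T_n-f(x)|}{\delta_n^{s/(s+1)}}\ge(1-\varepsilon)\,C_sL^{1/(s+1)}\sigma^{s/(s+1)}\quad a.s.$$

**THEOREM 2.4.** *(i) Let $\{X_n\}$ be END with common density $f$. Assume (A1), (A3), (A4), $h_n=O(n^{-1/(2s+2)})$ and $F(x)<1$. Then*
$$\limsup_{n\to\infty}\frac{h_n}{\delta_n}|r_n(x)-r(x)|\le V\left(\frac{F(x)}{(1+2\nu)(1-F(x))}\right)^{1/2}\quad a.s.$$
*If $K$ is continuous at $0$ and $f(x)>0$, no smaller constant is valid for all stationary NOD sequences with density $f$.*

*(ii) Both parts of Theorem 2.3 hold for the estimation of $r(x)$, with the right-hand sides divided by $1-F(x)$.*

**REMARK 2.1.** For $s=2$, (2.4) improves (1.2); monotonicity of $h_n$ is also used in the proof in [8]. Theorem 2.2 of [8] states a faster rate, with $nh_n$ in place of $nh_n^2$, for monotone density kernels. No such kernel exists, because an integrable monotone function on $\mathbb R$ vanishes. Our Theorem 2.2 shows that under (A3) the faster rate fails for every kernel that satisfies (A1) and is continuous at $0$.

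**REMARK 2.2.** Take $s=2$, $\sigma>0$, $K=\frac12\mathbf 1_{[-1,1)}$ and $c=(\sqrt3\,\sigma/L)^{1/3}$. The right side of (2.5) is then $(9/8)^{2/3}L^{1/3}\sigma^{2/3}$. So the recursive estimator attains the optimal rate $(\log\log n/n)^{1/3}$, within a factor $(9/8)^{1/3}<1.05$ of the optimal constant.

**REMARK 2.3.** All the results are pointwise. The sequences in the lower bounds depend on $x$, on $\varepsilon$ and on the estimator.

## 3. Some auxiliary results

The first two lemmas give the upper bounds. In both, $\{X_n\}$ is END with continuous marginals, $a_j>0$, and $\xi_j=g_j(X_j)$ for nonincreasing functions $g_j:\mathbb R\to[0,1]$.

**LEMMA 3.1.** *Let $J$ be a finite set of indices and $S=\sum_{j\in J}a_j(\xi_j-E\xi_j)$. For $u>0$,*
$$P(|S|>u)\le2M\exp\Big(-\frac{2u^2}{\sum_Ja_j^2}\Big),\tag{3.1}$$
$$P(|S|>u)\le2M\exp\Big(-\frac{u^2}{2\sum_Ja_j^2\operatorname{Var}\xi_j+\frac23u\max_Ja_j}\Big).\tag{3.2}$$

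*Proof.* If the functions $\varphi_j\ge0$ are all nondecreasing or all nonincreasing, then $E\prod\varphi_j(X_j)\le M\prod E\varphi_j(X_j)$; see [2]. Hence, for each real $t$, $Ee^{tS}$ is at most $M$ times its value for independent variables. The proofs of Hoeffding's and Bernstein's inequalities now apply. $\square$

**LEMMA 3.2.** *Let $S_n=\sum_{j\le n}a_j(\xi_j-E\xi_j)$, $b_n=\sum_{j\le n}a_j^2\to\infty$ and $u_n=\sqrt{2b_n\log\log b_n}$. Then $\limsup|S_n|/u_n\le1/2$ a.s. If also $\operatorname{Var}\xi_j\to v^2$, with $v\ge0$, and $\max_{j\le n}a_j^2=o(b_n/\log\log b_n)$, then $\limsup|S_n|/u_n\le v$ a.s.*

*Proof.* Fix $\theta>1$. Fix $v'>1/2$ in the first case and $v'>v$ in the second. Consider those $k$ for which $\mathcal J_k=\{n:\theta^k\le b_n<\theta^{k+1}\}$ is nonempty, and let $n(k)=\min\mathcal J_k$. By (3.1) or (3.2), there is $\gamma>1$ such that, for large $k$,
$$P(|S_{n(k)}|>v'u_{n(k)})\le Ck^{-\gamma}.$$

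Put $\Delta=(\theta-1)\theta^k$, and split $[\theta^k,\theta^{k+1})$ into $2^l$ equal half-open intervals. For $n\in\mathcal J_k$, let $\pi_l(n)$ be the least $n'$ such that $b_{n'}$ and $b_n$ lie in the same interval. Then $\pi_0(n)=n(k)$, and $\pi_l(n)=n$ for large $l$.

For $l\ge1$ there are at most $2^l$ pairs $(\pi_{l-1}(n),\pi_l(n))$, and the two values of $b$ in a pair differ by at most $2^{1-l}\Delta$. By (3.1), each pair satisfies
$$P\Big(|S_{\pi_l(n)}-S_{\pi_{l-1}(n)}|>\sqrt{2^{-l}\Delta(l+2\log k)}\Big)\le2Me^{-l}k^{-2}.$$
These bounds are summable over the pairs, $l$ and $k$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $n\in\mathcal J_k$,
$$|S_n|\le v'u_{n(k)}+C\sqrt{\Delta\log k}\le\big(v'+C\sqrt{\theta-1}\big)u_n,$$
with an absolute constant $C$. Now let $\theta$ and $v'$ decrease to their limits. $\square$

For the lower bounds we need a criterion for NOD. A *stratified sample* of size $m$ is a vector $Q_i=(\pi(i)-Q_i')/m$, $1\le i\le m$. Here $\pi$ is a uniform random permutation, the $Q_i'$ are uniform on $(0,1)$, and all of these are independent. Each $Q_i$ is uniform on $(0,1)$. We use two known facts.

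First, permutation distributions are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables [17]. So a stratified sample is negatively associated. In particular, decreasing events that depend on disjoint sets of its coordinates are nonpositively correlated.

Second, let $\zeta,\zeta'$ be independent standard normal vectors, and let $\Phi,G$ be bounded $C^1$ functions with bounded gradients. Then (see [18])
$$\operatorname{Cov}(\Phi(\zeta),G(\zeta))=\int_0^1E\big\langle\nabla\Phi(\zeta),\nabla G(t\zeta+\sqrt{1-t^2}\,\zeta')\big\rangle\,dt.\tag{3.3}$$

**LEMMA 3.3.** *Let $0<p<1$ and $0<\sigma_0<\sqrt{p(1-p)}$. There are $\varepsilon_0>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $(Q_{b,i})_{i\le m}$ be independent stratified samples indexed by $b$, independent of a standard normal vector $\zeta\in\mathbb R^d$. For $(b,i)$ in a finite set, let $G_{b,i}:\mathbb R^d\to[0,1]$ be $C^1$ functions such that*

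*(a) each $G_{b,i}$ is constant or takes all its values in $[p-\varepsilon_0,p+\varepsilon_0]$;*

*(b) $|\nabla G_{b,i}|\le\sigma_0/\sqrt m$;*

*(c) $\langle\nabla G_{b,i}(z),\nabla G_{b',i'}(z')\rangle\le0$ for all $z,z'$ whenever $b\ne b'$.*

*Then*
$$P\big(Q_{b,i}\le G_{b,i}(\zeta)\text{ for all }(b,i)\big)\le\prod EG_{b,i}(\zeta),$$
$$P\big(Q_{b,i}>G_{b,i}(\zeta)\text{ for all }(b,i)\big)\le\prod\big(1-EG_{b,i}(\zeta)\big).$$

*Proof.* Replacing $Q,G,p$ by $1-Q,1-G,1-p$ reduces the second inequality to the first. Since $1/p-1>\sigma_0^2/p^2$, we can choose $\varepsilon_0<\min(p,1-p)$ and $m_0$ so that
$$\frac1t-\frac1{mt^2}-1\ge\gamma:=\frac{\sigma_0^2}{(p-\varepsilon_0)^2}\qquad(|t-p|\le\varepsilon_0,\ m\ge m_0).$$

We claim that, for one stratified sample and $t_1,\dots,t_q\in[p-\varepsilon_0,p+\varepsilon_0]$,
$$P(Q_i\le t_i,\ i\le q)\le\exp\Big(-\frac\gamma m\binom q2\Big)\prod_{i\le q}t_i.\tag{3.4}$$
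By exchangeability we may assume $t_1\le\dots\le t_q$. For $1\le j<q$, let $\mathcal A_j=\{Q_i\le t_i,\ i\le j\}$ and
$$p_l=P\big(l\in\{\pi(1),\dots,\pi(j)\}\mid\mathcal A_j\big).$$
If the list $\pi(1),\dots,\pi(j)$ contains $l+1$ but not $l$, replacing $l+1$ by $l$ cannot decrease $P(\mathcal A_j\mid\pi)$. Thus $p_l$ is nonincreasing in $l$. Also $\sum_lp_l=j$.

Put $t=t_{j+1}$ and $l^*=\lceil mt\rceil$. Then $p_l=0$ for $l>l^*$, and $p_{l^*}\le j/(mt)$. The strata with $l<l^*$ lie entirely below $t$. Therefore
$$P(Q_{j+1}\le t\mid\mathcal A_j)\le\frac{mt-j+j/(mt)}{m-j}\le t\Big(1-\frac{\gamma j}{m-j}\Big)\le te^{-\gamma j/m}.$$
Multiplying over $j$ proves (3.4).

Let $q_b$ be the number of nonconstant functions with first index $b$. Condition on $\zeta$, split off the constant functions by negative association, and apply (3.4). The probability in the lemma is then at most
$$\exp\Big(-\frac\gamma m\sum_b\binom{q_b}2\Big)\,E\prod G_{b,i}(\zeta).\tag{3.5}$$

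To bound the expectation, insert the nonconstant factors one at a time. Let $\Phi$ be the product so far and $G$ the next factor. Suppose that $j$ factors of $\Phi$ have the same first index as $G$. By (a)–(c),
$$\langle\nabla\Phi(z),\nabla G(z')\rangle\le\Phi(z)\,\frac{j\sigma_0^2}{m(p-\varepsilon_0)}.$$
Since $EG\ge p-\varepsilon_0$, (3.3) gives $E(\Phi G)\le E\Phi\,EG\,(1+\gamma j/m)$. Hence
$$E\prod G_{b,i}\le\exp\Big(\frac\gamma m\sum_b\binom{q_b}2\Big)\prod EG_{b,i}.$$
Together with (3.5), this proves the lemma. $\square$

We now construct the sequences used in both lower bounds. Stratification makes the observations in a short block negatively dependent. This leaves room to perturb their distribution function by Gaussian noise, whose sign can change over very short distances near $x$.

*Constants.* Let $f_0$ be a density with $f_0\ge c_0>0$ near $x$. Let $F_0$ be its distribution function, $p=F_0(x)$ and $\sigma=\sqrt{p(1-p)}$. Fix $\eta\in(0,1/6)$, and take $\varepsilon_0,m_0$ from Lemma 3.3 with $\sigma_0=(1-\eta^2)\sigma$.

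Choose $a\in(0,1]$ so that $f_0\ge c_0$ and $|F_0-p|\le\varepsilon_0/2$ on $[x-2a,x+2a]$. Put
$$\chi(y)=\min\{1,(2-|y-x|/a)^+\},\qquad\Theta(u)=\frac2\eta\tanh\frac{\eta u}2,\qquad\lambda=\Theta'.$$
Then $0<\lambda\le1$ and $|\lambda'|\le\eta\lambda$. The mean $\bar\lambda$ of $\lambda$ under the standard normal law is at least $1-\eta$. Choose $m\ge m_0$ so large that $\kappa=(1-\eta)\sigma/\sqrt m$ satisfies
$$\kappa\Big(\frac2\eta+1\Big)\le\frac{\varepsilon_0}2,\qquad\kappa\Big(\frac2{\eta a}+1\Big)\le\frac{c_0}2.\tag{3.6}$$
For each $k$, fix an odd $C^1$ function $\phi_k$ with $0\le\phi_k'\le1$, $|\phi_k|\le2k$, and $\phi_k(u)=u$ for $|u|\le k$.

*Free parameters.* These are an integer $k_0\ge16$, unit vectors $w_k=(w_{k,i})_{i\le k}$ with nonnegative entries, and Lipschitz functions $D$ and $\psi_{k,i}$ ($k\ge k_0$, $1\le i\le k$). The functions must vanish outside $[x-a,x+a]$ and satisfy
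$$\sup_y\sum_{k\ge k_0}\max_i|\psi_{k,i}(y)|\le1-\eta,\qquad\operatorname{Lip}D+\sum_{k\ge k_0}\frac{2k}{\sqrt{(k-1)!}}\max_i\operatorname{Lip}\psi_{k,i}\le1.\tag{3.7}$$

*Random blocks.* Put $\ell_k=m\,k!$. Let $\theta_1$ be uniform on $\{0,\dots,m-1\}$ and, for $k\ge2$, let $d_k$ be uniform on $\{0,\dots,k-1\}$, all independently. Set $\theta_k=\theta_{k-1}+d_k\ell_{k-1}$. The *$k$-blocks* are the translates of $\{1-\theta_k,\dots,\ell_k-\theta_k\}$ by integer multiples of $\ell_k$.

We call the $1$-blocks *cells*. A $k$-block consists of $k$ consecutive $(k-1)$-blocks, hence of $k!$ cells. For a cell $b$, let $I_k(b)$ be the $k$-block containing it. Let $i_k(b)\in\{1,\dots,k\}$ be the position of $I_{k-1}(b)$ in $I_k(b)$.

*The sequence.* Given the blocks, attach to each cell $b$ a stratified sample $(Q_{b,i})_{i\le m}$ and a standard normal variable $\zeta_b$. Attach to each $k$-block $I$, $k\ge k_0$, a standard normal vector $Z_I\in\mathbb R^k$. All these are independent. For a $k$-block $I$ put $S_I=(k!)^{-1/2}\sum_{b\subset I}\zeta_b$ and, if $k\ge k_0$,
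$$U_I=\langle w_k,Z_I\rangle,\qquad Z_I^\perp=Z_I-U_Iw_k,\qquad \tilde Z_I=Z_I-2U_Iw_k.$$
With $I=I_k(b)$, $I'=I_{k-1}(b)$ and $i=i_k(b)$, define
$$W_{b,k}(y)=\frac{\psi_{k,i}^+(y)\,\phi_k(Z_{I,i}-S_{I'})+\psi_{k,i}^-(y)\,\phi_k(\tilde Z_{I,i}-S_{I'})}{\sqrt{(k-1)!}},\qquad W_b=D+\sum_{k\ge k_0}W_{b,k},$$
$$H_b(y)=F_0(y)+\kappa\big\{\chi(y)\Theta(\zeta_b)+\lambda(\zeta_b)W_b(y)\big\}.\tag{3.8}$$

By (3.7), $\operatorname{Lip}W_b\le1$, and so $|W_b|\le a\le1$. By (3.6), $H_b$ is a distribution function with density at most $3f_0/2$. It equals $F_0$ outside $[x-2a,x+2a]$, and it lies within $\varepsilon_0$ of $p$ on that interval. If $j$ is the $i$-th element of the cell $b=b(j)$, put
$$X_j=\inf\{y:H_b(y)\ge Q_{b,i}\}.$$

**LEMMA 3.4.** *The sequence $\{X_j\}$ is strictly stationary and NOD, with marginal distribution function $F=F_0+\kappa\bar\lambda D$.*

*Proof.* The variable $\theta_k$ is uniform modulo $\ell_k$ and determines the earlier $\theta_l$. Hence the law of the system of blocks is shift invariant. The rest of the construction commutes with shifts, which gives stationarity.

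From now on condition on the blocks. The function $H_b(y)-F_0(y)-\kappa\lambda(\zeta_b)D(y)$ changes sign when all the Gaussian variables do. So $EH_b(y)=F(y)$. As this marginal does not depend on the blocks, it suffices to prove NOD conditionally.

Setting $\psi_{k,i}=0$ for $k>k_1$ leaves $F$ unchanged, and the resulting functions converge uniformly to $H_b$ as $k_1\to\infty$. Orthant probabilities then converge too, since $\{X_j\le y\}=\{Q_{b,i}\le H_b(y)\}$. We may thus assume that only finitely many levels $k$ occur. Each $H_b(y)$ is then a $C^1$ function of finitely many independent standard normal variables. We apply Lemma 3.3, whose condition (a) has already been checked.

Let $u_k=(k!)^{-1/2}\nabla S_{I_k(b)}$, so that $u_1=\nabla\zeta_b$. Differentiating (3.8) gives
$$\nabla H_b(y)=\kappa\lambda(\zeta_b)\,g,\qquad g=\rho u_1+\sum_{k\ge k_0}\alpha_k\Big(\frac{v_k}{\sqrt{(k-1)!}}-u_{k-1}\Big).$$
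Here
$$\rho=\chi(y)+W_b(y)\frac{\lambda'(\zeta_b)}{\lambda(\zeta_b)},\qquad 0\le\alpha_k\le|\psi_{k,i_k(b)}(y)|,$$
and $v_k$ is the unit vector $\nabla Z_{I,i}$ or $\nabla\tilde Z_{I,i}$, according to the sign of $\psi_{k,i}(y)$.

Set $\alpha_k=0$ for $k<k_0$, and $\rho_k=\rho-\sum_{l\le k}\alpha_l$. If $|y-x|\le a$, then $|\rho-1|\le\eta$. Otherwise $\rho=\chi(y)$ and all $\alpha_k$ vanish. In both cases (3.7) gives
$$0\le\rho_k\le\rho\le1+\eta.$$

Use primes for the same quantities at another cell $b'$, another point $y'$ and another value of the Gaussian vector. Let $q\le\infty$ be the first level at which $I_q(b)=I_q(b')$. Since the blocks are nested,
$$\langle u_k,u_l'\rangle=\frac{\mathbf 1\{\max(k,l)\ge q\}}{\max(k,l)!}.$$
The vectors $v$ are orthogonal to the vectors $u$, and $\langle v_k,v_l'\rangle=0$ for $k\ne l$. At equal levels there are three cases.

- If $k<q$, the blocks differ and $\langle v_k,v_k'\rangle=0$.
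- If $k=q$, the block is the same but the positions $i,i'$ differ. Since $\tilde Z_I$ is a reflection of $Z_I$, the inner product is $0$ or $-2w_{k,i}w_{k,i'}\le0$.
- If $k>q$, then $\langle v_k,v_k'\rangle\le1$.

Grouping the products of the $u$ terms by their larger index, we obtain
$$\langle g,g'\rangle\le\rho\rho'\,\mathbf 1\{b=b'\}+\sum_{k>q}\frac{\alpha_k\alpha_k'+\rho_k\rho_k'-\rho_{k-1}\rho_{k-1}'}{(k-1)!}.$$
Each numerator is nonpositive, because $\rho_{k-1}\rho_{k-1}'=(\rho_k+\alpha_k)(\rho_k'+\alpha_k')$ and all four numbers on the right are nonnegative. This proves (c). It also gives $|\nabla H_b(y)|\le\kappa(1+\eta)=\sigma_0/\sqrt m$, which is (b). $\square$

Let $J_k$ be the $k$-block containing $1$, and let $n_k=\ell_k-\theta_k$ be its last element. Then $\{1,\dots,n_k\}\subset J_l$ for all $l\ge k$. Write $U_k=U_{J_k}$ and $z_k=\sqrt{2\log k}$. Call $k$ *aligned* if $d_k\le k/\log\log k$.

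Let $\mathcal G_0$ be the $\sigma$-field generated by the blocks, all $Q_{b,i}$, $\zeta_b$ and $Z_I^\perp$, and all $U_I$ other than the $U_k$. The $U_k$ are independent standard normal variables, independent of $\mathcal G_0$.

**LEMMA 3.5.** *(i) There are events $\Omega_k\in\mathcal G_0$ and $\mathcal G_0$-measurable functions $R_{b,k}$ such that, on $\Omega_k\cap\{|U_k|\le k/2\}$,*
$$W_{b,k}=R_{b,k}+\frac{w_{k,i}\,U_k}{\sqrt{(k-1)!}}\,\psi_{k,i}\qquad(b\subset J_k,\ i=i_k(b)).\tag{3.9}$$
*Almost surely, $\Omega_k$ occurs and $|U_k|\le2z_k$ for all large $k$.*

*(ii) Along aligned $k$ we have $\theta_k=o(\ell_k)$ and $\delta_{n_k}\sim z_k/\sqrt{\ell_k}$. Moreover,*
$$\sum_kP(k\text{ is aligned})\,P(|U_k-z_k|\le1/z_k)=\infty.\tag{3.10}$$

*Proof.* (i) Let $\Omega_k$ be the event that $|Z^\perp_{J_k,i}-S_{I'}|\le k/2$ for every $i\le k$, where $I'$ is the $i$-th $(k-1)$-block of $J_k$. These variables are centred normal with variance at most $2$. So $P(\Omega_k^c)\le2ke^{-k^2/16}$. Also $P(|U_k|>2z_k)\le2k^{-4}$, and the Borel–Cantelli lemma applies to both.

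On $\Omega_k\cap\{|U_k|\le k/2\}$, both arguments of $\phi_k$ lie in $[-k,k]$. Hence (3.9) holds with
$$R_{b,k}=|\psi_{k,i}|\,(Z^\perp_{J_k,i}-S_{I'})/\sqrt{(k-1)!}.$$

(ii) We have $\theta_k/\ell_k\le(d_k+1)/k$ and $\log\log\ell_k\sim\log k$, which gives the first two assertions. The normal density is at least $1/(k\sqrt{2\pi})$ on $[z_k-1/z_k,z_k]$. So the $k$-th term of (3.10) is at least a constant times $1/(k\sqrt{\log k}\,\log\log k)$. $\square$

**LEMMA 3.6.** *Let $\tau_k\in\{-1,1\}$ be conditionally independent given a $\sigma$-field $\mathcal G$. Let $\mathcal N$ be a $\mathcal G$-measurable, almost surely infinite set of indices, with $P(\tau_k=\pm1\mid\mathcal G)\ge c>0$ on $\{k\in\mathcal N\}$. Let $A_k$ be measurable with respect to $\mathcal F_{k-1}=\sigma(\mathcal G,\tau_l:l<k)$. Then almost surely $\tau_kA_k\ge0$ for infinitely many $k\in\mathcal N$.*

*Proof.* We have $P(k\in\mathcal N,\ \tau_kA_k\ge0\mid\mathcal F_{k-1})\ge c\,\mathbf 1\{k\in\mathcal N\}$. Apply Lévy's conditional Borel–Cantelli lemma. $\square$

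**LEMMA 3.7.** *(i) There are a finite signed measure $\mu$ and a number $\Lambda\ge0$, with $\|\mu\|+\Lambda\le C_s$, such that for all $f\in\Sigma(s,L)$ and $h>0$,*
$$\Big|f(x)-\frac1h\int F(x+hu)\,d\mu(u)\Big|\le\Lambda Lh^s.$$

*(ii) For $\eta\in(0,1/6)$ there is $\psi\in C_c^\infty(\mathbb R)$ such that $\psi(0)=0$, $\psi^{(s+1)}$ vanishes near $0$, and*
$$|\psi|\le1-2\eta,\qquad|\psi^{(s+1)}|\le1-2\eta,\qquad\psi'(0)\ge(1-3\eta)C_s.$$

*Proof.* (i) For $g\in C_c^\infty$ we have $|g'(0)|\le C_s\max(\|g\|_\infty,\|g^{(s+1)}\|_\infty)$. The Hahn–Banach and Riesz theorems, applied in $C_0(\mathbb R)\times C_0(\mathbb R)$, give measures with $\|\mu\|+\|\mu'\|\le C_s$ and
$$g'(0)=\int g\,d\mu+\int g^{(s+1)}\,d\mu'.$$
By cutting off and dominated convergence, this identity extends to smooth $g$ that are bounded together with all their derivatives. Put $\Lambda=\|\mu'\|$. Mollification then gives $|g'(0)-\int g\,d\mu|\le\Lambda\operatorname{Lip}g^{(s)}$ for bounded $g\in C^s$ with Lipschitz $g^{(s)}$. Take $g(u)=F(x+hu)$.

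(ii) Take an almost extremal function in the definition of $C_s$, mollify it, and pass to its odd part. This gives a smooth $g$ with bounded derivatives such that $g(0)=0$, $|g|\le1$, $|g^{(s+1)}|\le1$, and $g'(0)$ is as close to $C_s$ as we wish.

Let $\omega\in C_c^\infty$ satisfy $0\le\omega\le1$ and $\omega=1$ near $0$. Let $g_t$ have the same Taylor polynomial of degree $s$ at $0$ as $g$, with
$$g_t^{(s+1)}(u)=(1-\omega(u/t))\,g^{(s+1)}(u).$$
As $t\downarrow0$, $g_t\to g$ in $C^s$ on compact sets. By Leibniz's rule, $\omega(u/R)g_t(u)$ and its $(s+1)$-th derivative are bounded by $1+C/R+o(1)$ as $t\downarrow0$, for each $R\ge1$. Take $R$ large and then $t$ small, and multiply by a constant slightly smaller than $1-2\eta$. $\square$

## 4. Proofs of main results

Under (A3), the standard properties of regular variation [19, Section 1.5] give $h_n=n^{-\nu+o(1)}$ and
$$\max_{j\le n}\Big|\frac{h_n}{h_j}-\Big(\frac jn\Big)^\nu\Big|\to0,\qquad B_n\sim\frac{n}{(1+2\nu)h_n^2}.\tag{4.1}$$

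*Proof of Theorem 2.1.* By (A1), $K(\pm\infty)=0$. So the Jordan decomposition has the form $K=\frac V2(K_1-K_2)$, where $K_1,K_2$ are distribution functions. For $i=1,2$, the variable $\xi_j=K_i((x-X_j)/h_j)$ is a nonincreasing function of $X_j$ with values in $[0,1]$.

As $h\to0$, $K_i((x-y)/h)\to\mathbf 1\{y<x\}$ for $y\ne x$. Hence $\operatorname{Var}\xi_j\to\sigma^2$. Apply Lemma 3.2 with $a_j=1/h_j$ to each of the two sums. This proves the first two assertions, and (2.2) follows from (4.1). $\square$

*Proof of Theorem 2.2.* **Step 1: the parameters.** Use the construction of Section 3 with $f_0=f$ and $D=0$. The measure $dK$ has no atom at $0$. So there is $\psi\in C_c^1(\mathbb R\setminus\{0\})$ with $|\psi|\le1-\eta$ and $\int\psi\,dK\ge(1-2\eta)V$. Put $\hat h_k=h_{\ell_k}$ and
$$\psi_{k,i}(y)=\psi\Big(\frac{x-y}{\hat h_k}\max(i/k,\eta)^\nu\Big),\qquad w_{k,i}=\frac{i^\nu}{(\sum_{l\le k}l^{2\nu})^{1/2}}.$$
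Uniformly in $i$, we have $w_{k,i}\sim\sqrt{(1+2\nu)/k}\,(i/k)^\nu$.

By (4.1), $\hat h_{k+1}/\hat h_k\to0$. For large $k_0$, functions $\psi_{k,i}$ with different $k$ therefore have disjoint supports, contained in $[x-a,x+a]$. Also $\operatorname{Lip}\psi_{k,i}\le(k!)^{\nu+o(1)}$ with $\nu<1/2$. So (3.7) holds for large $k_0$. By Lemma 3.4, the sequence is stationary and NOD with density $f$.

**Step 2: reduction to a conditional mean.** Put
$$\Delta_k=\sum_{j\le n_k}\frac1{h_j}\Big\{K\Big(\frac{x-X_j}{h_j}\Big)-\int K\Big(\frac{x-y}{h_j}\Big)f(y)\,dy\Big\},\qquad e_k=\frac{\sqrt{\ell_k}}{\hat h_k}.$$
Thus $\Delta_k$ is the value of $n(f_n(x)-Ef_n(x))$ at $n=n_k$. We shall show that $|\Delta_k|$ is infinitely often of order $z_ke_k$. Errors of order $e_k$ are therefore negligible.

Condition on the blocks and all the Gaussian variables. Since $K((x-y)/h)=\int\mathbf 1\{y\le x-hu\}\,dK(u)$, the conditional mean of $\Delta_k$ is
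$$\bar\Delta_k=\sum_{j\le n_k}\frac1{h_j}\int(H_{b(j)}-F)(x-h_ju)\,dK(u).$$
The cells are conditionally independent, each has $m$ elements, and the conditional densities are at most $3f/2$. So the conditional variance of $\Delta_k$ is at most
$$\tfrac32m\|f\|_\infty\|K\|_2^2\sum_{j\le\ell_k}h_j^{-1}\le C\hat h_ke_k^2.$$
As $\sum_k\hat h_k<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma give $\Delta_k-\bar\Delta_k=O(e_k)$ a.s.

**Step 3: the contribution of $U_k$.** Let $A_k$ be the value of $\bar\Delta_k$ when $W_{b,l}$ is replaced by $R_{b,l}$ for all $l\ge k$. It is measurable with respect to $\mathcal G_0$ and the $U_l$ with $l<k$. By Lemma 3.5(i), almost surely, for large $k$,
$$\bar\Delta_k=A_k+\sum_{l\ge k}U_l\Gamma_{k,l},$$
where, with $i=i_l(b(j))$,
$$\Gamma_{k,l}=\frac\kappa{\sqrt{(l-1)!}}\sum_{j\le n_k}\frac{\lambda(\zeta_{b(j)})\,w_{l,i}}{h_j}\int\psi_{l,i}(x-h_ju)\,dK(u).$$
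We have $|\Gamma_{k,l}|\le Ce_k\sqrt{k!/l!}$, and $|U_l|\le2z_l$ for large $l$. Hence the terms with $l>k$ add up to $o(e_k)$.

Let $\Gamma_k$ be $\Gamma_{k,k}$ with every $\lambda(\zeta_b)$ replaced by $\bar\lambda$. Given the blocks, $\Gamma_{k,k}-\Gamma_k$ is centred with variance at most $C/\hat h_k^2$. So it is almost surely $O(k/\hat h_k)$. Altogether,
$$\Delta_k=A_k+U_k\Gamma_k+O(e_k)\quad\text{a.s.}\tag{4.2}$$

Let $k\to\infty$ through aligned values. Then $n_k\sim\ell_k$, and $i/k=j/\ell_k+o(1)$ uniformly in $j\le n_k$, where $i=i_k(b(j))$. By (4.1),
$$\int\psi_{k,i}(x-h_ju)\,dK(u)\to\int\psi\,dK$$
uniformly for $\eta\ell_k\le j\le n_k$. For the other $j$, this integral is at least $-V$. Passing to Riemann sums, and using $\kappa\ell_k/\sqrt{k!}=(1-\eta)\sigma\sqrt{\ell_k}$, we get
$$\begin{aligned}\liminf\frac{\Gamma_k}{e_k}&\ge(1-\eta)\bar\lambda\,V\sigma\sqrt{1+2\nu}\,\Big[(1-2\eta)\int_\eta^1t^{2\nu}dt-\int_0^\eta t^{2\nu}dt\Big]\\&\ge\frac{(1-6\eta)V\sigma}{\sqrt{1+2\nu}}.\end{aligned}\tag{4.3}$$

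**Step 4: conclusion.** Let $\tau_k=\operatorname{sgn}U_k$, and let $\mathcal G$ be generated by $\mathcal G_0$ and all the $|U_k|$. Let $\mathcal N$ be the set of aligned $k$ with $\big||U_k|-z_k\big|\le1/z_k$. The events $\{k\in\mathcal N\}$ are independent, so $\mathcal N$ is almost surely infinite by (3.10).

By Lemma 3.6, $U_kA_k\ge0$ for infinitely many $k\in\mathcal N$. Along these $k$, (4.2) and (4.3) give
$$|\Delta_k|\ge(1-6\eta-o(1))\frac{V\sigma}{\sqrt{1+2\nu}}\,z_ke_k.$$
By Lemma 3.5(ii) and (4.1), $z_ke_k\sim n_k\delta_{n_k}/h_{n_k}$. Taking $6\eta<\varepsilon$ proves (2.3). $\square$

*Proof of Corollary 2.1.* By Taylor's formula and (A4),
$$|Ef_n(x)-f(x)|\le\frac{L\beta_s}n\sum_{j\le n}h_j^s.$$
In case (i), the right side multiplied by $h_n$ is $O(n^{-1/2})=o(\delta_n)$. If $h_n$ is nonincreasing and $nh_n\to\infty$, then $B_n\le n/h_n^2\le n^3$ for large $n$. So (2.1) implies (2.4).

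In case (ii), (A3) holds with $\nu=1/(2s+2)$, and $n^{-1}\sum_{j\le n}h_j^s\sim h_n^s/(1-s\nu)$. Adding the bias bound to (2.2) gives (2.5). $\square$

*Proof of Theorem 2.3.* (i) For $k\ge3$, let $N_k=\lceil e^{k/\log k}\rceil$. Then $N_{k+1}/N_k\to1$ and $\log\log N_k\sim\log k$. Let $\mathcal T_k$ consist of the multiples of $1/\lceil\log k\rceil$ in $(0,1]$. Let $\hat\sigma_k$ be the least element of $\mathcal T_k$ that is at least $\sqrt{F_{N_k}(x)(1-F_{N_k}(x))}$. By Lemma 3.2, $\hat\sigma_k\to\sigma$ a.s.

Put $h_k(t)=(t\delta_{N_k}/L)^{1/(s+1)}$. With $\mu$ from Lemma 3.7(i), define
$$T_n=\frac1{h_k(\hat\sigma_k)}\int F_{N_k}\big(x+h_k(\hat\sigma_k)u\big)\,d\mu(u),\qquad N_k\le n<N_{k+1}.$$

For any probability measure $\mu_1$, the variable $\int\mathbf 1\{X_j\le x+hu\}\,d\mu_1(u)$ is a nonincreasing function of $X_j$. Its variance tends to $\sigma^2$ as $h\to0$. Apply (3.2) to the normalized positive and negative parts of $\mu$. For each $\sigma'>\sigma$ we find $\gamma>1$ such that, for large $k$,
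$$P\Big(\max_{t\in\mathcal T_k}\Big|\int(F_{N_k}-F)(x+h_k(t)u)\,d\mu(u)\Big|>\sigma'\|\mu\|\delta_{N_k}\Big)\le Ck^{-\gamma}\log k.$$
This is summable. With Lemma 3.7(i), we obtain almost surely
$$\begin{aligned}|T_n-f(x)|&\le\frac{(\sigma+o(1))\|\mu\|\delta_{N_k}}{h_k(\hat\sigma_k)}+\Lambda L\,h_k(\hat\sigma_k)^s\\&=(\|\mu\|+\Lambda+o(1))\,L^{1/(s+1)}(\sigma\delta_n)^{s/(s+1)}.\end{aligned}$$
Since $\|\mu\|+\Lambda\le C_s$, part (i) follows.

(ii) **Step 1: a family of models.** Let $f_0$ be a normal density with $F_0(x)=p$ and with variance so large that $|f_0^{(s)}|\le\eta L$. Fix the constants of the construction in Section 3, and take $\psi$ from Lemma 3.7(ii). Put
$$t_k=\frac{\kappa\bar\lambda z_k}{\sqrt{k!}},\qquad\hat h_k=\Big(\frac{t_k}L\Big)^{1/(s+1)},\qquad\psi_k(y)=\psi\Big(\frac{y-x}{\hat h_k}\Big).$$
For a sequence of signs $\tau=(\tau_k)_{k\ge k_0}$, use the parameters
$$\psi_{k,i}=\psi_k,\qquad w_{k,i}=k^{-1/2},\qquad D=\sum_{k\ge k_0}\frac{\tau_kz_k}{\sqrt{k!}}\,\psi_k.$$

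We check that they are admissible for large $k_0$, uniformly in $\tau$. Note that $\hat h_{k+1}/\hat h_k\to0$, so the supports lie in $[x-a,x+a]$. The second condition in (3.7) holds because $1/\hat h_k=O((k!)^{1/4})$.

For the first condition, let $\psi$ be supported in $[-R,R]$. The sum $\sum_k|\psi_k(y)|$ vanishes at $y=x$. If it does not vanish at $y$, let $k$ be the largest index with $|y-x|\le R\hat h_k$. Since $\psi(0)=0$, the sum is at most
$$1-2\eta+R\|\psi'\|_\infty\sum_{k_0\le l<k}\frac{\hat h_k}{\hat h_l}\le1-\eta$$
when $k_0$ is large.

Lemma 3.4 now gives a stationary NOD sequence with $F=F_0+\sum_k\tau_kt_k\psi_k$, and $F(x)=p$. This series converges uniformly together with its first $s$ derivatives. The $(s+1)$-th derivatives of its terms are bounded by $(1-2\eta)L$, and they have disjoint supports when $k_0$ is large. Hence $f=F'\in\Sigma(s,L)$. Moreover,
$$f(x)=f_0(x)+\sum_{k\ge k_0}\tau_k\gamma_k,\qquad\gamma_k=\psi'(0)L^{1/(s+1)}t_k^{s/(s+1)},\qquad\sum_{l>k}\gamma_l=o(\gamma_k).\tag{4.4}$$

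**Step 2: the noise hides the signs.** Let the $\tau_k$ be independent symmetric signs, independent of all the other ingredients. Put $Y_k=U_k+\tau_kz_k$, and let $\mathcal G$ be generated by $\mathcal G_0$ and all the $Y_k$. Given $\mathcal G$, the signs are independent, and
$$\frac{P(\tau_k=1\mid\mathcal G)}{P(\tau_k=-1\mid\mathcal G)}=e^{2z_kY_k}.$$

Let $\mathcal N$ be the set of aligned $k$ such that

- $|Y_k|\le1/z_k$, and
- for every $l\ge k$, the event $\Omega_l$ occurs and $|Y_l|+z_l\le l/2$.

This set is $\mathcal G$-measurable. By Lemma 3.5(i), the second requirement holds almost surely for all large $k$. By (3.10) and independence, the first holds for infinitely many aligned $k$. So $\mathcal N$ is almost surely infinite. For $k\in\mathcal N$, each value of $\tau_k$ has conditional probability at least $1/(1+e^2)$.

Let $k\in\mathcal N$ and $b\subset J_k$. Then (3.9) applies at every level $l\ge k$, and so
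$$W_b=\sum_{k_0\le l<k}\Big(W_{b,l}+\frac{\tau_lz_l}{\sqrt{l!}}\psi_l\Big)+\sum_{l\ge k}\Big(R_{b,l}+\frac{Y_l}{\sqrt{l!}}\psi_l\Big).$$
The second sum is $\mathcal G$-measurable. The first is determined by $\mathcal G$ and $(\tau_l)_{l<k}$, because $U_l=Y_l-\tau_lz_l$. On $\{k\in\mathcal N\}$, the same is therefore true of $X_1,\dots,X_{n_k}$. It follows that
$$A_k=\Big(f_0(x)+\sum_{k_0\le l<k}\tau_l\gamma_l-T_{n_k}\Big)\mathbf 1\{k\in\mathcal N\}$$
is measurable with respect to $\sigma(\mathcal G,\tau_l:l<k)$.

**Step 3: conclusion.** By Lemma 3.6, almost surely $\tau_kA_k\ge0$ for infinitely many $k\in\mathcal N$. For these $k$, (4.4) gives
$$|f(x)-T_{n_k}|\ge\gamma_k-\sum_{l>k}\gamma_l=(1-o(1))\gamma_k.$$
By Lemma 3.5(ii), $t_k\sim(1-\eta)\bar\lambda\sigma\delta_{n_k}$ along aligned $k$. Therefore, almost surely,
$$\limsup_{n\to\infty}\frac{|T_n-f(x)|}{\delta_n^{s/(s+1)}}\ge(1-3\eta)(1-\eta)^2\,C_sL^{1/(s+1)}\sigma^{s/(s+1)}.$$
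By Fubini's theorem, there is a deterministic sequence $\tau$ for which this holds almost surely. Taking $5\eta<\varepsilon$ completes the proof. $\square$

*Proof of Theorem 2.4.* Lemma 3.2, with $a_j=1$ and $\xi_j=\mathbf 1\{X_j\le x\}$, gives $F_n(x)-F(x)=O(\delta_n)$ a.s. Hence, for any estimator $T_n$ of $f(x)$, almost surely for large $n$,
$$\begin{aligned}\frac{T_n}{1-F_n(x)}-r(x)&=\frac{T_n-f(x)+r(x)(F_n(x)-F(x))}{1-F_n(x)}\\&=(1+o(1))\frac{T_n-f(x)}{1-F(x)}+O(\delta_n).\end{aligned}$$
The last term is negligible at both scales $\delta_n/h_n$ and $\delta_n^{s/(s+1)}$.

For (i), take $T_n=f_n(x)$ and use Corollary 2.1(i). Theorem 2.2 applies when $f(x)>0$: a density in $\Sigma(s,L)$ is continuous, and it is bounded by $C_s\max(1,L)$ by the definition of $C_s$ applied to translates of $F$.

For the upper bound in (ii), take $T_n$ from Theorem 2.3(i). For the lower bound, multiply the given estimator of $r(x)$ by $1-p$ and apply Theorem 2.3(ii). $\square$
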